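# Silent Alignment Stops at Depth Two: Lower Bounds for Deep Linear Networks of Extensive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Bach and Biroli showed that a two-layer linear network of extensive width, trained from a small initialization, finds the target subspace before its loss moves. They left open whether this persists in deeper networks. We prove that it does not. At every depth $L\ge3$, the alignment error stays above a positive constant until the loss has dropped by a positive constant, however small the initialization. This holds at every width ratio in $(0,1)$, except possibly when the target has full rank and the width cuts its spectrum exactly in a gap. We also show, with no exception, that the alignment gained on the initial plateau is of order exactly $1/L$. The proofs use no closed-form solution. They represent the high-dimensional dynamics on the plateau as a flow of infinite matrices with nonnegative entries, and deduce that the plateau ends while almost all directions are still at their initial scale.

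## 1 Introduction

A flat loss curve can hide the learning of features. We ask how much it can hide when the number of features is proportional to the dimension.

**Silent alignment.** The term is due to Atanasov et al. (2022). For deep linear networks with one output, they found that alignment and learning times scale alike, and observed numerically that alignment still comes first. Martin, Bach and Biroli (2026), hereafter MBB, treated two layers with proportional input, hidden and output dimensions. Using an exact solution, they proved that the alignment error becomes arbitrarily small while the loss keeps its initial value. They list as open both the order of alignment and growth in deeper networks, and the persistence of the two phases at extensive width.

**Deep linear networks.** Saxe et al. (2014) solved the dynamics from aligned initial directions. For balanced weights, Arora et al. (2018, 2019) derived equations for the prediction and its singular vectors. In fixed dimension, small initializations have been linked to incremental learning (Li et al., 2021; Jacot et al., 2021). Kumar and Haupt (2025) proved that the weights either shrink or converge in direction while still small. These analyses do not follow a macroscopic number of random directions. Neither does the proportional limit of Bordelon and Pehlevan (2025), whose output is scalar.

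**Contributions.** We add hidden layers to the model of MBB and keep its data, initialization and order of limits.

- **A lower bound at every depth $L\ge3$.** We identify the end of the plateau and prove that alignment is incomplete up to and slightly beyond that time.
- **The sharp dependence on depth.** The largest alignment gain on the plateau lies between $c/L$ and $C/L$.

## 2 Setting

### 2.1 Notation and Conventions

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\sigma_j$ is the $j$-th largest singular value. In a von Neumann algebra with normalized trace $\operatorname{tr}$, we write $X^\top$ for the adjoint and $\|X\|_q=(\operatorname{tr}|X|^q)^{1/q}$. The nonincreasing quantile function of the law of $|X|$ is $\sigma_y(X)$, $y\in(0,1)$. We set $f^{[1]}(x,x')=(f(x)-f(x'))/(x-x')$, with value $f'(x)$ on the diagonal.

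### 2.2 Model

The prediction is $Z=W_L\cdots W_1$, where $V=W_1^\top\in\mathbb R^{d\times m}$, $U=W_L\in\mathbb R^{p\times m}$, and the other layers are $m\times m$. With whitened inputs, training is gradient flow on $\frac12\|Z-\mathbf C\|_F^2$ for a deterministic target $\mathbf C$. We initialize
$$U=0,\qquad V=\sqrt{2\rho}\,R,\qquad W_l=\sqrt{2\rho}\,I_m\quad(1<l<L),$$
with $R$ uniform among $d\times m$ matrices with orthonormal columns. Any orthogonal initialization of the middle layers reduces to this one by changes of hidden bases.

Divide the weights by $\sqrt{2\rho}$, keeping their names, and set
$$s=(2\rho)^{(L-2)/2}\,t,\qquad \varepsilon=(2\rho)^{L/2}.$$
The actual prediction is now $\varepsilon Z$. Since $\operatorname{Im}U\subset\operatorname{Im}\mathbf C$ at all times, polar decomposition lets us replace $\mathbf C$ by $S=(\mathbf C^\top\mathbf C)^{1/2}$. The flow becomes
$$\dot W_l=(W_L\cdots W_{l+1})^\top G\,(W_{l-1}\cdots W_1)^\top,\qquad G=S-\varepsilon Z.\tag{1}$$

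### 2.3 Main Assumptions

**Assumption 1.** As $d\to\infty$, we have $m/d\to\kappa\in(0,1)$ and $\|S\|\le\bar x$ for a constant $\bar x$. The spectral law of $S$ converges to a measure $\mu$ with no atom in $(0,\infty)$, and $\operatorname{rank}(S)/d\to\gamma:=\mu((0,\infty))>0$.

Set $\bar\kappa=\min(\kappa,\gamma)$ and $x_+=\max\operatorname{Supp}\mu$. If $\kappa<\gamma$, let $x_*$ solve $\mu((x_*,\infty))=\kappa$. Otherwise let $x_*=0$.

**Assumption 2.** Either $\gamma<1$, or the equation defining $x_*$ has a unique solution.

- *Scope.* Assumption 1 follows from the assumptions of MBB. It is in force throughout, as is $L\ge3$ unless stated otherwise.
- *The excluded case.* Assumption 2 is used only in Theorem 6. It fails only when $\gamma=1$ and the rank threshold lies in a spectral gap. For a given $\mu$, this excludes at most countably many $\kappa$.

### 2.4 Overview of the Results

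Let $P(s)$ project onto $\operatorname{Im}V(s)$, and let $Q$ project onto $r=\min(m,\operatorname{rank}S)$ leading eigenvectors of $S$. The alignment error and the loss decrease are
$$\Delta_\varepsilon(s)^2=\lim_{d\to\infty}\frac2d\operatorname{Tr}\big(Q(I-P(s))\big),\qquad D_\varepsilon(s)=\lim_{d\to\infty}\frac{\|S\|_F^2-\|S-\varepsilon Z(s)\|_F^2}d .$$
Both limits exist almost surely by Proposition 3. The initial error is $\Delta_{\rm init}^2=2\bar\kappa(1-\kappa)$.

For $L=2$, $\Delta_\varepsilon^2$ is the squared right range-projector distance of MBB. At any depth, that squared distance is at least $\Delta_\varepsilon^2/2$, because $\operatorname{Im}Z^\top\subset\operatorname{Im}V$.

The smallest error reachable without a visible change in the loss is
$$\mathcal R_L=\lim_{\delta\downarrow0}\ \liminf_{\varepsilon\to0}\ \inf\big\{\Delta_\varepsilon(s)^2:\ s\ge0,\ D_\varepsilon(s)\le\delta\big\}.$$
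Under their hypotheses, Theorems 8, 9 and 13 of MBB give $\mathcal R_2=0$.

**Informal Theorem.** *For $L\ge3$, the plateau ends at $t=s_c(2\rho)^{-(L-2)/2}$ for a constant $s_c$. Alignment is then incomplete: $\mathcal R_L>0$. Moreover, $\Delta_{\rm init}^2-\mathcal R_L\asymp1/L$.*

Section 3 gives two estimates that are uniform in $d$ and $\varepsilon$. Section 4 constructs the limit $d\to\infty$, and Section 5 states the main theorems. All proofs are in the appendices.

## 3 Finite-Dimensional Dynamics

### 3.1 Growth of the Singular Values

Write $u_j=\sigma_j(U)$ and $z_j=\sigma_j(Z)$. We measure amplitudes in the variable that integrates a decoupled mode, following Saxe et al. (2014):
$$\theta(u)=\int_0^u(1+v^2)^{-(L-1)/2}\,dv,\qquad\Theta=\theta(\infty).$$
Note that $\Theta$ is finite exactly when $L\ge3$.

**Proposition 1 (Convexity).** *Let $\varepsilon>0$ and $k\le r$. Almost surely, the function*
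$$\Lambda_k(s)=\sum_{j\le k}\Big(\theta(u_j(s))+\varepsilon\int_0^sz_j\Big)$$
*is convex, and for almost every $s$,*
$$\sum_{j\le k}\sigma_j(SP(0))\le\dot\Lambda_k(s)\le\sum_{j\le k}\sigma_j(SP(s)).$$
*Moreover, $\frac d{ds}\theta(u_j)\le\bar x$ almost everywhere, and $\varepsilon z_1\le\bar x$.*

The proof is in Appendix A.2. It combines a singular vector computation in the manner of Arora et al. (2019) with the monotonicity of partial traces familiar from the Toda flow (Deift et al., 1983).

### 3.2 Rigidity of the Learned Subspace

Directions that have left the initial scale rotate at speeds that can diverge as $\varepsilon\to0$, and they drag the other directions along. The next result shows that a few of them cannot align the rest.

**Proposition 2 (Rigidity).** *Let $\varepsilon>0$, $A\ge1$ and $0\le s_2-s_1\le1$. Suppose that at each time in $[s_1,s_2]$, at most $\delta d$ eigenvalues of $V^\top V$ exceed $A$. Then for every Lipschitz $g:\mathbb R^+\to[0,1]$,*
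$$\frac1d\Big|\operatorname{Tr}\,g(S)\big(P(s_2)-P(s_1)\big)\Big|\le(1+\operatorname{Lip}g)\big(C\sqrt\delta+C_A\sqrt{s_2-s_1}\big).$$
*Here $C$ depends only on $\bar x$, and $C_A$ only on $A$, $L$ and $\bar x$.*

The proof is in Appendix A.3.

## 4 High-Dimensional Limit

### 4.1 The Free Dynamics

Let $(\mathcal M,\operatorname{tr})$ be the von Neumann algebra generated by two free elements: $S$, with law $\mu$, and a projection $P_0$ of trace $\kappa$. Consider (1) in $\mathcal M$, with $U(0)=0$ and $W_l(0)=P_0$ for $l<L$. The identity of the hidden space is now $P_0$. Set $Q=\mathbf 1_{(x_*,\infty)}(S)$.

**Proposition 3 (Free limit).** *For $\varepsilon>0$, this flow exists for all times. Almost surely, normalized traces of polynomials in $S$ and the weights converge to their counterparts in $\mathcal M$. In particular,*
$$\Delta_\varepsilon^2=2\operatorname{tr}(Q(1-P)),\qquad D_\varepsilon=\|S\|_2^2-\|S-\varepsilon Z\|_2^2 .$$

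See Appendix B.1 for the proof. We call the solution with $\varepsilon=0$ the *silent flow*. It is the operator version of the correlation flow of Kumar and Haupt (2025). Let $[0,s_c)$ be its maximal interval of existence and $\Delta_0^2$ its alignment error.

### 4.2 A Nonnegative Representation

**Proposition 4 (Nonnegative representation).** *There are a countable set $\mathcal W$, a standard basis vector $e\in\ell^2(\mathcal W)$, and bounded symmetric matrices $\mathsf S,\mathsf P$ with nonnegative entries, with the following properties.*

1. *$\mathsf Se=0$ and $\|\mathsf Pe\|^2=\kappa$.*
2. *For $x\in\operatorname{Supp}\mu$, the assignment $S\mapsto S_x:=\mathsf S+x\,ee^\top$, $P_0\mapsto\mathsf P$ extends to a contractive $\ast$-homomorphism $X\mapsto X_x$ on the $C^\ast$-algebra generated by $1,S,P_0$. The map $x\mapsto X_x$ is norm continuous.*
3. *For bounded measurable $g$, $\ \operatorname{tr}(Xg(S))=\int g(x)\,e^\top X_xe\ \mu(dx)$.*

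One may think of $e$ as a singular vector of the target with singular value $x$. The construction, given in Appendix B.2, writes the usual free product Hilbert space (Voiculescu et al., 1992) in a Jacobi basis. Related descriptions appear in Lenczewski (2008) and Lehner and Szpojankowski (2021). Chizat et al. (2024) also use deterministic infinite matrices, for wide linear networks of fixed input dimension.

Our use of the representation rests on one observation: when $\varepsilon=0$, equation (1) contains no minus sign. The weight carried by a direction is therefore log-convex in $\log x$. This gives a power saving at every $x<x_+$ (Lemma C.1).

## 5 Vanishing Initialization and Incomplete Alignment

### 5.1 End of the Plateau

Let $c_0=\|SP_0\|>0$. This constant does not depend on $L$.

**Theorem 5 (Length of the plateau).** *We have $\Theta/x_+\le s_c\le\Theta/c_0$, and*
$$\lim_{\varepsilon\to0}D_\varepsilon(s)=0\quad\text{for }s\le s_c,\qquad\liminf_{\varepsilon\to0}D_\varepsilon(s)>0\quad\text{for }s>s_c .$$
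*Along the silent flow, $\|V(s)\|\to\infty$ as $s\uparrow s_c$, but the spectral laws of $V(s)^\top V(s)$, $s<s_c$, form a tight family.*

The proof occupies Appendices C.1 to C.3. Tightness means that a vanishing fraction of the directions ends the plateau. With two layers, all informative directions grow by an unbounded factor before the loss moves.

### 5.2 Residual Alignment Error

**Theorem 6 (Silent alignment is incomplete).** *Under Assumptions 1 and 2, $\mathcal R_L>0$ for every $L\ge3$. Equivalently, there are $c,\varepsilon_0>0$ such that*
$$D_\varepsilon(s)+\Delta_\varepsilon(s)^2\ge c\qquad\text{for all }s\ge0\text{ and }0<\varepsilon<\varepsilon_0 .$$

Appendix C.4 contains the proof. The bound covers the overparameterized case $\kappa>\gamma$, in which two layers align exponentially fast. It is invariant under changes of time, so no global learning-rate schedule for the flow avoids it.

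### 5.3 Dependence on the Depth

**Theorem 7 (Optimal silent gain).** *Under Assumption 1, there are $c,C>0$, depending only on $\mu$ and $\kappa$, such that for all $L\ge3$,*
$$\frac cL\le\Delta_{\rm init}^2-\mathcal R_L\le\frac CL .$$

This is proved in Appendix C.5. Some silent alignment occurs at every depth, but a very deep network leaves the plateau with essentially the alignment of a random subspace.

## 6 Conclusion and Perspectives

In the model of MBB, alignment can be completed before learning only at depth two. From depth three on, part of the alignment must wait for the loss to fall, and at large depth almost all of it must.

**Remaining questions.** When Assumption 2 fails, Theorem 7 gives $\mathcal R_L>0$ for large $L$, but we have not proved it for small $L$. We have also not treated Gaussian initializations, or limits in which $\rho$ vanishes as $d$ grows.

## Appendix A. Finite-Dimensional Dynamics

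### A.1 Algebraic Identities

Identities (2) to (4) hold both for matrices and in $\mathcal M$. The usual conservation laws (Arora et al., 2018) read
$$W_{l+1}^\top W_{l+1}=W_lW_l^\top\quad(l\le L-2),\qquad I+U^\top U=W_{L-1}W_{L-1}^\top .$$
So the middle layers are invertible on the hidden space, and $V^\top V$ has the same spectral law as $I+U^\top U$. With $u=\|U\|$, every layer $l<L$ has norm $a:=\sqrt{1+u^2}$.

Set $B=VW_2^{-1}$ and $Y=W_L\cdots W_3$. Then $B^\top B=I$ and $P=BB^\top$. Since $W_3^\top W_3\preceq W_2W_2^\top$,
$$\|W_2^{-1}Y^\top\|\le a^{L-3},\qquad\text{and also}\qquad YY^\top=UU^\top(I+UU^\top)^{L-3}.\tag2$$
From $\dot V=G^\top YW_2$ and $\dot W_2=Y^\top GV$, we get
$$\tfrac d{ds}W_2^{-1}=-W_2^{-1}Y^\top GB,\qquad\dot B=G^\top Y-VW_2^{-1}Y^\top GB,\tag3$$
$$\dot P=(I-P)G^\top YB^\top+BY^\top G(I-P).\tag4$$

In finite dimension, let $K=VV^\top$, $K'=I+UU^\top$ and $\pi(\lambda)=(\lambda-1)\lambda^{L-1}$. The conservation laws give $K'Z=ZK$, $Z^\top Z=\pi(K)$, $ZZ^\top=\pi(K')$ and
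$$\dot Z=GK^{L-1}+\sum_{l=1}^{L-1}(K'-I)K'^{\,L-1-l}GK^{l-1}.$$
Define
$$\mathbb K=\begin{pmatrix}K'&0\\0&K\end{pmatrix},\quad\mathbb Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad\mathbb H=\begin{pmatrix}0&S\\S&0\end{pmatrix},\quad\mathbb G=\mathbb H-\varepsilon\mathbb Z .$$
Then $\mathbb K$ and $\mathbb Z$ commute, and $\mathbb Z^2=\pi(\mathbb K)$. Take a joint orthonormal eigenbasis $(q_i)$, with eigenvalues $\lambda_i\in\{0\}\cup[1,\infty)$ and $\zeta_i$. In this basis,
$$\dot{\mathbb Z}_{ij}=\pi^{[1]}(\lambda_i,\lambda_j)\,\mathbb G_{ij},\qquad\dot{\mathbb K}_{ij}=(\zeta_i+\zeta_j)\,\mathbb G_{ij}.\tag5$$
Note that $\pi^{[1]}(\lambda_i,\lambda_j)\ge0$, and that $\mathbb G_{ij}=\mathbb H_{ij}$ for $i\ne j$.

### A.2 Proof of Proposition 1

**Step 1. First derivatives.** The solution is global, being the gradient flow of a nonnegative function, and it is analytic in $s$. By Rellich's theorem, $\mathbb Z$ has analytic eigenvalues and orthonormal eigenvectors.

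We have $\operatorname{rank}Z\le r$ and $Z=sSRR^\top+O(s^2)$, where $SR$ has rank $r$ almost surely. So outside a discrete set of times, $Z$ has rank $r$ and distinct eigenvalue branches do not meet. On each remaining interval, order the branches decreasingly.

For $i\le r$, $q_i$ is also an eigenvector of $\mathbb K$, with $\lambda_i=1+u_i^2$ and $\zeta_i=z_i=u_i\lambda_i^{(L-1)/2}$. Differentiating gives $dz_i/d\theta(u_i)=\pi'(\lambda_i)$. Hence (5) yields
$$\tfrac d{ds}\theta(u_i)=\mathbb H_{ii}-\varepsilon z_i\le\bar x-\varepsilon z_i .$$
This proves the last two claims and shows that $\dot\Lambda_k=\sum_{i\le k}\mathbb H_{ii}$.

Here $\mathbb H_{ii}=\hat u_i^\top SP\hat v_i$, where $\hat u_i,\hat v_i$ are the singular vectors of $Z$. Ky Fan's inequality gives the upper bound on $\dot\Lambda_k$.

**Step 2. Convexity.** Since $q_j^\top\dot q_i$ is antisymmetric,
$$\ddot\Lambda_k=2\sum_{i\le k<j}\mathbb H_{ij}\,q_j^\top\dot q_i .$$
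This sum does not depend on the orthonormal basis of $\ker\mathbb Z$, so at a given time we may choose one that diagonalizes $\mathbb K$. Differentiating $\mathbb Zq_i=\zeta_iq_i$ gives
$$(\zeta_i-\zeta_j)\,q_j^\top\dot q_i=\pi^{[1]}(\lambda_i,\lambda_j)\,\mathbb H_{ij}.$$
If $\zeta_i>\zeta_j$, the corresponding term is nonnegative. If $\zeta_i=\zeta_j$, then $\mathbb H_{ij}=0$ because $\pi'(\lambda_i)>0$. Thus $\ddot\Lambda_k\ge0$.

Extend $\theta(u_i)$ to an odd function of $\zeta_i$. Then $\sum_{j\le k}\theta(u_j)$ is a maximum of finitely many smooth functions, so its derivative can only jump upward at the exceptional times. Hence $\Lambda_k$ is convex. Finally, $U=sSR+O(s^2)$ gives $\dot\Lambda_k(0^+)=\sum_{j\le k}\sigma_j(SR)$, and the lower bound follows. ∎

### A.3 Proof of Proposition 2

Let $h=s_2-s_1$, and recall that $\|\mathbb G\|\le2\bar x$. At each time, define the slow indices $\mathcal I=\{i:\lambda_i\le2A\}$ and the fast indices $\mathcal J=\{j:\lambda_j\ge4A\}$. For $i\in\mathcal I$ and $j\in\mathcal J$, we have $|\zeta_i|\le|\zeta_j|/2$, so
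$$\frac{|\zeta_j|}{2\lambda_j}\le\frac{|\zeta_i+\zeta_j|}{\lambda_j-\lambda_i}\le\frac{3|\zeta_j|}{\lambda_j}.\tag6$$
Set $\mathcal E=\sum_{i\in\mathcal I,\,j\in\mathcal J}|\zeta_j|\lambda_j^{-1}\,\mathbb H_{ij}^2$.

**Step 1. The integral of $\mathcal E$.** Let $\varphi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,\sqrt{\pi(2A)}]$ and to $1$ on $[\sqrt{\pi(4A)},\infty)$. By (5) and the formula for the derivative of a matrix function,
$$\frac d{ds}\operatorname{Tr}(\mathbb H\varphi(\mathbb Z))=\sum_{i,j}\varphi^{[1]}(\zeta_i,\zeta_j)\,\pi^{[1]}(\lambda_i,\lambda_j)\,\mathbb H_{ij}\mathbb G_{ij}.$$
All off-diagonal terms are nonnegative. For a slow–fast pair, the coefficient is the middle term of (6), so these pairs contribute at least $\mathcal E$. A diagonal term vanishes unless $\lambda_i\le4A$, and is then bounded by $C_A$. Since $|\operatorname{Tr}(\mathbb H\varphi(\mathbb Z))|\le2\bar x\delta d$,
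$$\int_{s_1}^{s_2}\mathcal E\le(4\bar x\delta+C_Ah)\,d.\tag7$$

**Step 2. A moving frame.** Define a skew-symmetric matrix by
$$\Omega_{ij}=\frac{\zeta_i+\zeta_j}{\lambda_j-\lambda_i}\,\mathbb H_{ij}$$
when one index is slow and the other fast, and $\Omega_{ij}=0$ otherwise. It does not depend on the choice of eigenbasis, and it is measurable and bounded in time. Let $F$ be the orthogonal solution of $\dot F=\Omega F$ with $F(s_1)=I$.

Let $f$ be smooth and vanish on $[2A,\infty)$. Then
$$\tfrac d{ds}\,F^\top f(\mathbb K)F=F^\top\Big(\tfrac d{ds}f(\mathbb K)+[f(\mathbb K),\Omega]\Big)F .$$
In the parenthesis, the slow–fast entries cancel by (5), and entries with no slow index vanish. In the remaining entries, both eigenvalues are below $4A$, so these entries are at most $C_{A,f}|\mathbb G_{ij}|$ in absolute value. Hence
$$\big\|\tfrac d{ds}\,F^\top f(\mathbb K)F\big\|_F\le C_{A,f}\sqrt d.\tag8$$

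**Step 3. The target in this frame.** Let $\chi=f(\mathbb K)$ for such an $f$, with $0\le f\le1$ and $f=1$ on $[0,A]$. Put $X=F^\top\chi\mathbb H\chi F$. By (8), $\dot X$ equals $F^\top\chi[\mathbb H,\Omega]\chi F$ plus a term of Frobenius norm at most $C_A\sqrt d$. Moreover, by (6),
$$\|\chi\mathbb H\Omega\chi\|_*\le\sum_{j\in\mathcal J}\|\chi\mathbb Hq_j\|\,\|\chi\Omega q_j\|\le3\mathcal E .$$

Now pair $\dot X$ with $X(s_2)-X(s_1)$, whose operator norm is at most $2\bar x$, and integrate. By (7),
$$\|X(s_2)-X(s_1)\|_F^2\le(C\delta+C_Ah)\,d.$$
The matrix $\mathbb H-\chi\mathbb H\chi$ has rank at most $4\delta d$ and norm at most $2\bar x$. So at time $s_2$,
$$\|F^\top\mathbb HF-\mathbb H\|_F^2\le(C\delta+C_Ah)\,d.\tag9$$

**Step 4. Conclusion.** Take a smooth $f$ with $f(0)=1$ and $f=0$ on $[1,\infty)$. Then
$$\operatorname{Tr}\big(g(S)(I-P)\big)=\operatorname{Tr}\big(g(|F^\top\mathbb HF|)\,F^\top f(\mathbb K)F\big).$$
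A Lipschitz function is Lipschitz on symmetric matrices for the Frobenius norm, with the same constant. The claim follows from (8), (9) and the Cauchy–Schwarz inequality. ∎

## Appendix B. High-Dimensional Limit

### B.1 Proof of Proposition 3

Identify the hidden space with $\operatorname{Im}R$, so that $W_l(0)=RR^\top$ for $l<L$. By asymptotic freeness (Collins and Śniady, 2006), normalized traces of polynomials in $(S,RR^\top)$ converge almost surely to those of $(S,P_0)$.

For fixed $\varepsilon$, Proposition 1 bounds all weights in operator norm, uniformly in $d$ and $s$. Euler's scheme for (1) therefore converges in operator norm on bounded intervals, uniformly in $d$. Its iterates are fixed polynomials in $(S,RR^\top)$. So traces converge as long as the solution in $\mathcal M$ exists.

That solution then inherits the uniform norm bound, so it is global. The projection $P$ is a continuous function of $VV^\top$, whose spectrum avoids $(0,1)$. Finally, for bounded continuous $g$, the finite-dimensional projector $Q$ satisfies
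$$\tfrac1d\|Q-g(S)\|_F^2\to\int|\mathbf 1_{x>x_*}-g|^2\,d\mu,$$
and the right side can be made arbitrarily small. ∎

### B.2 Proof of Proposition 4

Let $\psi_0=1,\psi_1,\dots$ be the orthonormal polynomials of $\mu$, with positive leading coefficients. In this basis, multiplication by $x$ is a Jacobi matrix $J$. Its entries are nonnegative because $\mu$ lives on $\mathbb R^+$.

Let $\hat P=(P_0-\kappa)/\sqrt{\kappa(1-\kappa)}$. In the basis $(1,\hat P)$, multiplication by $P_0$ has matrix
$$J'=\begin{pmatrix}\kappa&\sqrt{\kappa(1-\kappa)}\\\sqrt{\kappa(1-\kappa)}&1-\kappa\end{pmatrix}.$$

By freeness, the alternating words in $\hat P$ and the $\psi_i(S)$, $i\ge1$, form an orthonormal basis of $L^2(\mathcal M)$. Let $\mathcal W$ consist of the empty word $e$ and the words whose rightmost letter is $\hat P$. The map $w\,\psi_i(S)\mapsto\psi_i(x)\,w$, for $w\in\mathcal W$ and $i\ge0$, is then a unitary from $L^2(\mathcal M)$ onto $L^2(\mu;\ell^2(\mathcal W))$. Left multiplications act as follows.

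- $P_0$ acts by a copy of $J'$ on each pair $(w,\hat Pw)$, where $w$ does not begin with $\hat P$. This defines $\mathsf P$.
- $S$ acts by a copy of $J$ on each family $(\psi_i(S)w)_{i\ge0}$, where $w$ begins with $\hat P$. These families cover the nonempty words and define $\mathsf S$.
- On the empty word, $S$ acts by multiplication by $x$.

A polynomial $X$ thus acts fiberwise by $X_x$, and $\|X\|=\operatorname{ess\,sup}_x\|X_x\|$. By continuity in $x$, the bound $\|X_x\|\le\|X\|$ holds on all of $\operatorname{Supp}\mu$. Property 3 is the formula for the inner product $\langle1,Xg(S)\rangle$. All statements extend to norm limits of polynomials. ∎

## Appendix C. Small-Initialization Limit

Unless stated otherwise, the weights are those of the silent flow. On compact subsets of $[0,s_c)$, the flow with $\varepsilon>0$ converges to it in norm as $\varepsilon\to0$.

### C.1 Blow-Up Rate

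For $0<\alpha<\bar\kappa$, consider along the $\varepsilon$-flow
$$\Lambda^\varepsilon_\alpha(s)=\int_0^\alpha\Big(\theta(\sigma_y(U(s)))+\varepsilon\int_0^s\sigma_y(Z(s'))\,ds'\Big)dy .$$
By Propositions 1 and 3, this function is convex, and
$$s\int_0^\alpha\sigma_y(SP_0)\,dy\le\Lambda_\alpha^\varepsilon(s)\le\int_0^s\!\!\int_0^\alpha\sigma_y(SP(s'))\,dy\,ds'.\tag{10}$$
Both facts pass to $\varepsilon=0$ on $[0,s_c)$.

Divide by $\alpha$ and let $\alpha\to0$. We find that $\theta(u(s))$ is convex, vanishes at $0$, and is at least $c_0s$. Together with $\|\dot U\|\le x_+a^{L-1}$, this gives
$$c_0\,a^{L-1}\le\dot u\le x_+a^{L-1}\qquad\text{almost everywhere.}\tag{11}$$
Hence $\Theta/x_+\le s_c\le\Theta/c_0$, and $u\uparrow\infty$ at $s_c$.

### C.2 Growth Below the Spectral Edge

Define
$$\beta(x)=\frac12\min\Big\{1,\frac{\log(x_+/x)}{\log(2x_+/c_0)}\Big\},\qquad\beta(0)=\frac12 .$$
This function is nonincreasing, positive on $[0,x_+)$, and independent of $L$.

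**Lemma C.1.** For $x\in\operatorname{Supp}\mu$ and $s<s_c$, we have $\|U_x^\top e\|\le\|V_x^\top e\|\le(2a)^{1-\beta(x)}$.

*Proof.* For every $x\in[0,x_+]$, run the silent flow on $\ell^2(\mathcal W)$ with data $(S_x,\mathsf P)$. For $x\in\operatorname{Supp}\mu$, the solution is the image of the flow in $\mathcal M$. In particular, its layers have norm at most $a(s)$ when $x=x_+$.

The entries of the Euler iterates are polynomials in $x$ with nonnegative coefficients. So the iterates at $x$ are dominated entrywise, and hence in norm, by those at $x_+$. Letting the step go to zero, the solution at any $x\in[0,x_+]$ has layers of norm at most $a(s)$. It therefore exists on $[0,s_c)$.

Likewise, $n(x)=\|V_x^\top e\|^2$ is a pointwise limit of polynomials with nonnegative coefficients. Hölder's inequality gives
$$n(y^bx_+^{1-b})\le n(y)^b\,n(x_+)^{1-b},\qquad0\le b\le1,\quad 0<y\le x_+.\tag{12}$$

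Let $N=W_{L-1}\cdots W_2$. Since $S_xe=xe$,
$$\tfrac d{ds}U_x^\top e=xN_xV_x^\top e,\qquad\tfrac d{ds}V_x^\top e=xN_x^\top U_x^\top e .$$
So $\|V_x^\top e\|^2-\|U_x^\top e\|^2=\kappa$, which proves the first inequality. By (11),
$$\tfrac d{ds}\log\|V_x^\top e\|\le xa^{L-2}\le\frac{x\,\dot u}{c_0\,a}.$$
Since $\int_0^u(1+v^2)^{-1/2}dv\le\log(2a)$, we get $n(x)\le(2a)^{2x/c_0}$. This proves the lemma for $x\le c_0/2$. For larger $x$, apply (12) with $y=c_0/2$ and $n(x_+)\le a^2$. ∎

**Alignment profile.** Let $\mathsf p_s(x)=e^\top P_xe=\|B_x^\top e\|^2$, a continuous function on $\operatorname{Supp}\mu$. By (2), (3), (11) and Lemma C.1,
$$\big\|\tfrac d{ds}B_x^\top e\big\|\le x_+a^{L-3}\big(\|U_x^\top e\|+\|V_x^\top e\|\big)\le\frac{4x_+}{c_0}\,a^{-1-\beta(x)}\,\dot u .$$
So $B_x^\top e$ converges as $s\uparrow s_c$ for every $x<x_+$ in the support, and
$$|\mathsf p_{s'}(x)-\mathsf p_s(x)|\le\frac{8x_+}{c_0\,\beta(x)}\,u(s)^{-\beta(x)}\qquad(0<s<s'\le s_c).\tag{13}$$
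In particular, $\mathsf p_{s_c}$ is continuous on $\operatorname{Supp}\mu\setminus\{x_+\}$.

Since $\int\mathsf p_s\,d\mu=\kappa$, we have
$$\Delta_0(s)^2=2\int_{x>x_*}(1-\mathsf p_s)\,d\mu=2(\bar\kappa-\kappa)+2\int_{x\le x_*}\mathsf p_s\,d\mu .\tag{14}$$
As $\mu(\{x_+\})=0$, both expressions extend continuously to $s_c$. By dominated convergence, $B(s)$ also has a limit $B_c$ in $\|\cdot\|_2$.

### C.3 Proof of Theorem 5

**Step 1. Tightness.** By (2), (3) and (11),
$$\big\|\tfrac d{ds}W_2^{-1}\big\|\le x_+a^{L-3}\le\frac{x_+\dot u}{c_0a^2}.$$
So $W_2^{-1}$ has a norm limit $T$, with $\|W_2^{-1}-T\|\le x_+/(c_0u)$. Lemma C.1 and dominated convergence give
$$\|W_2\|_2^2=\|V\|_2^2=\int\|V_x^\top e\|^2\,\mu(dx)=o(a^2).$$

Let $E\le P_0$ project onto the kernel of $T$ in the hidden space. Then $E=W_2(W_2^{-1}-T)E$, so $\|E\|_2\le o(a)/u\to0$. Thus $T$ is injective on the hidden space. It also has dense range there, because the trace is finite.

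Consequently, $(V^\top V)^{-1}$ converges in norm to $TT^\top$, whose law on the hidden space has no atom at zero. Tightness follows.

**Step 2. A window around $s_c$.** Fix $\delta>0$. Choose $A\ge2$ such that $\operatorname{tr}\mathbf 1_{[A/2,\infty)}(V^\top V)<\delta$ for all $s<s_c$. Take any $h\in(0,\min(s_c,\frac12))$ with
$$2h\bar x\le\theta\big(\sqrt{A-1}\big)-\theta\big(\sqrt{A/2-1}\big).$$
For small $\varepsilon$ and then large $d$, at most $\delta d$ of the numbers $1+u_j^2$ reach $A/2$ at time $s_c-h$. Since $\frac d{ds}\theta(u_j)\le\bar x$,
$$\text{at most }\delta d\text{ eigenvalues of }V^\top V\text{ exceed }A\text{ at any time in }[s_c-h,\,s_c+h].\tag{15}$$
Hence $D_\varepsilon(s_c)\le2\bar x\|\varepsilon Z\|_1\le2\bar x(\bar x\delta+\varepsilon A^{L/2})$. As $\delta$ is arbitrary and $D_\varepsilon$ is nondecreasing, $D_\varepsilon\to0$ on $[0,s_c]$.

**Step 3. The loss after $s_c$.** Fix $s>s_c$. Since $\theta(u)\to\Theta$ at $s_c$, there are $s_0<s_c$ and $\alpha>0$ such that
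$$\eta:=\frac s{s_0}\Lambda_\alpha^0(s_0)-\alpha\Theta>0 .$$
Convexity gives $\Lambda_\alpha^\varepsilon(s)\ge\frac s{s_0}\Lambda_\alpha^\varepsilon(s_0)$. Because $\theta\le\Theta$, the $\varepsilon$-flow must satisfy $\int_0^s\|\varepsilon Z\|_1\ge\eta-o(1)$.

Equation (1) also gives $D_\varepsilon=\|\varepsilon Z\|_2^2+\varepsilon\frac d{ds}\|U\|_2^2$. Therefore
$$sD_\varepsilon(s)\ge\int_0^sD_\varepsilon\ge\int_0^s\|\varepsilon Z\|_2^2\ge\frac{\eta^2}s-o(1).\qquad∎$$

### C.4 Proof of Theorem 6

**Step 1. Reduction to the silent flow.** We show, using only Assumption 1, that
$$\mathcal R_L=\min_{0\le s\le s_c}\Delta_0(s)^2.\tag{16}$$
For $s<s_c$, we have $D_\varepsilon(s)\to0$ and $\Delta_\varepsilon(s)\to\Delta_0(s)$. This gives the inequality $\le$.

Conversely, fix $\eta>0$ and a Lipschitz $g:\mathbb R^+\to[0,1]$ with $\int|g-\mathbf 1_{x>x_*}|\,d\mu\le\eta$. Choose $\delta$, then $A$, then $h$ as in (15), so that the bound of Proposition 2 is at most $\eta$ on the window. For small $\varepsilon$,
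$$|\Delta_\varepsilon(s)^2-\Delta_\varepsilon(s_c-h)^2|\le6\eta\qquad\text{whenever }|s-s_c|\le h.$$
On $[0,s_c-h]$, $\Delta_\varepsilon$ converges uniformly to $\Delta_0$. By Theorem 5, times after $s_c+h$ are not admissible in the definition of $\mathcal R_L$ once the tolerance on the loss is small. This proves (16).

It remains to show that $\Delta_0(s)>0$ for each $s\le s_c$. Suppose that $\Delta_0(s)=0$.

**Step 2. Full-rank targets.** Let $\gamma=1$, so that $\bar\kappa=\kappa$. By (14), $\mathsf p_s=\mathbf 1_{x>x_*}$ holds $\mu$-almost everywhere. By Assumption 2, $\mu$ charges every one-sided neighborhood of $x_*$. This contradicts the continuity of $\mathsf p_s$ at $x_*<x_+$.

**Step 3. Targets with a kernel.** Let $\gamma<1$ and $\Pi=\mathbf 1_{\{0\}}(S)$. Along the silent flow, $\Pi\dot V=0$, so
$$\Pi B=\Pi P_0W_2^{-1}.$$
At $s=s_c$, read $B_c$ and $T$ in place of $B$ and $W_2^{-1}$. In both cases, the last factor has dense range in the hidden space. So $\Pi B$ and $\Pi P_0$ have the same range projection.

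Free projections satisfy $\operatorname{tr}(E\wedge E')=\max(0,\operatorname{tr}E+\operatorname{tr}E'-1)$ (Voiculescu et al., 1992). Hence this range projection has trace $\min(\kappa,1-\gamma)$.

On the other hand, $\Delta_0(s)=0$ means that $Q\le P=BB^\top$. Since $\Pi Q=0$, we get $\Pi B=\Pi(P-Q)B$. Its range projection then has trace at most $\kappa-\bar\kappa<\min(\kappa,1-\gamma)$, a contradiction. ∎

### C.5 Proof of Theorem 7

Constants in this section depend only on $\mu$ and $\kappa$. We first bound the spectral mass near the top edge of $SP_0$.

**Lemma C.2.** For $0<y<\kappa$, we have $\sigma_y(SP_0)\le c_0-cy^{2/3}$.

*Proof.* Let $\nu$ be the law of $P_0S^2P_0$ on the hidden space, with top edge $z_+=c_0^2$. Set
$$g(z)=\int\frac{\nu(dv)}{z-v},\qquad\Gamma(\omega)=\int\frac{\mu(dx)}{\omega-x^2},\qquad\omega(z)=z+\frac{1-\kappa}{\kappa g(z)}.$$
The standard equation for a free compression (see MBB, Appendix C.1) is $\kappa g(z)=\Gamma(\omega(z))$ for $\Im z>0$.

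On $(z_+,\infty)$, the function $\omega$ is real analytic with $\omega'\ge1$. Write its image as $(\omega_+,\infty)$. Then $\Gamma=\kappa g\circ\omega^{-1}$ extends analytically across this interval with real values, so $\omega_+\ge x_+^2$ by Stieltjes inversion. The inverse of $\omega$ is $\Phi(\omega)=\omega-(1-\kappa)/\Gamma(\omega)$.

The inequality $\Phi'>0$ reads
$$(1-\kappa)\int(\omega-x^2)^{-2}\,d\mu<\Gamma(\omega)^2.$$
Choose $x_1\in(0,x_+)$ with $\mu([x_1,x_+])\le(1-\kappa)/4$. By Cauchy–Schwarz, this interval contributes at most half of $\Gamma(\omega)$. So $\Gamma\le2/(x_+^2-x_1^2)$ on $(\omega_+,\infty)$, and $g(z_+)$ is finite.

The Nevanlinna representation gives
$$1/\Gamma(\omega)=\omega-\text{const}-\int(\omega-v)^{-1}\,\varsigma(dv)$$
for a nonzero positive measure $\varsigma$ on $[0,x_+^2]$. Hence $\Phi''$ is bounded below by a positive constant on bounded subsets of $(\omega_+,\infty)$. Since $\Phi'>0$, we obtain $\omega(z_++\eta)-\omega_+\le C\sqrt\eta$ for $\eta\le1$. As $g$ is bounded,
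$$\frac{\nu([z_+-\eta,z_+])}{2\eta}\le g(z_+)-g(z_++\eta)\le C\sqrt\eta .$$
This bound on the mass of $\nu$ implies the stated bound on quantiles. ∎

By (16) and (4), the theorem concerns the supremum over $s<s_c$ of
$$\Delta_{\rm init}^2-\Delta_0(s)^2=4\int_0^s\operatorname{Re}\operatorname{tr}\big(Q(1-P)SYB^\top\big).\tag{17}$$

**Step 1. Lower bound.** Let $s\le\eta/\sqrt L$ for a small constant $\eta$. As long as $a^L\le2$, (11) gives $u\le2x_+s$. This in turn gives $a^L\le e^{2x_+^2\eta^2}<2$, so both bounds hold on the whole interval.

For $l<L$, we then have $\|\dot W_l\|\le4x_+^2s$, and so $W_l=P_0+O(\eta^2/L)$. It follows that, uniformly in $L$,
$$P=P_0+O(\eta^2),\qquad YB^\top=sSP_0+O(\eta^2s).$$
By freeness,
$$\operatorname{tr}\big(Q(1-P_0)S^2P_0\big)=\kappa(1-\kappa)\operatorname{Cov}_\mu(\mathbf 1_{x>x_*},x^2)=:c_1>0 .$$
At $s=\eta/\sqrt L$, the gain (17) equals $2\eta^2(c_1+O(\eta^2))/L$. This is at least $c/L$ for small $\eta$.

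**Step 2. Most directions stay away from blow-up.** For the upper bound, we may assume that $L$ is large. Put
$$\xi=1-\theta(u)/\Theta,\qquad\xi_y=1-\theta(\sigma_y(U))/\Theta .$$
For $v>0$,
$$\Theta-\theta(v)\le\frac1v\int_v^\infty\frac{w\,dw}{(1+w^2)^{(L-1)/2}}=\frac{(1+v^2)^{-(L-3)/2}}{(L-3)\,v}.$$
With (2), this gives
$$\|Y\|\le\frac C{L\Theta\xi},\qquad\sigma_y(Y)\le\frac C{L\Theta\xi_y}.\tag{18}$$

By (11), $\dot\xi\le-c_0/\Theta$. So (4) gives $\|P-P_0\|\le\frac CL\log(1/\xi)$, and then $\int_0^{s_c}\|P-P_0\|\,ds\le C\Theta/L$. Combine the upper bound in (10) with Lemma C.2 and $s_c\le\Theta/c_0$. For $y<\bar\kappa$,
$$\theta(\sigma_y(U))\le\frac{\Lambda_y^0(s)}y\le\Theta\Big(1-cy^{2/3}+\frac CL\Big).$$
Since $\xi_y$ is nondecreasing in $y$, we conclude that $\xi_y\ge c'y^{2/3}$ for all $y\ge y_0:=C'L^{-3/2}$.

**Step 3. Upper bound.** For $y\ge y_0$, use (18) and the integrability of $y^{-2/3}$. For $y<y_0$, use $\|Y\|=ua^{L-3}\le c_0^{-1}\frac d{ds}\log a$. Then (17) gives
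$$\Delta_{\rm init}^2-\Delta_0(s)^2\le4x_+\int_0^s\|Y\|_1\le\frac CL+\frac{C\log a(s)}{L^{3/2}}.$$
This is $O(1/L)$ until the time at which $u=L^{1/\beta(x_*)}$. After that time, (13) on $[0,x_*]$ and the second formula in (14) show that $\Delta_0^2$ changes by at most $C/L$. ∎
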